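# How Many Models Must Be Compared at Once? The Order of Heterogeneity Needed for LLM Team Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** LLM teams are often assembled from pairwise statistics such as error correlations and divergences between predictions. We ask how many models a statistic must involve before it can identify a near-optimal team in every candidate pool. For teams of $k$ models that average or multiply their probabilities over $L$ options, the answer is
$$\min\{k,\ \sqrt{k}\,L^{1/4}\}$$
up to logarithmic factors. The law holds when teams are compared with a scale-free margin benchmark, and also for exact accuracy when members drop out at a fixed rate. It requires no assumption on the dependence between models. The upper bound covers every additive aggregator, including Dawid–Skene and linear stacking, and the method extends to multi-round deliberation. For large $L$, the lower bound holds even if the selected team may use the Bayes-optimal aggregator. With neither a margin nor dropout, order $k$ is necessary already for two options.

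## 1. Introduction

A system that can afford $k$ model calls per question must decide which models to call. Individual accuracy does not settle this, because strong models may share their mistakes. Selection methods therefore add measures of heterogeneity, which are almost always computed on pairs.

Teng et al. (2026) give a recent example. Their selector, C²-MAS, combines accuracy, Yule's $Q$ and Jensen–Shannon divergence, and is evaluated with four aggregators. They connect these signals to the accuracy of three-member teams whose probability vectors follow fixed templates. Behind this work lies a broader question: *what must a heterogeneity profile contain if it is to reveal which models work well together?*

Examples show that pairs can miss joint failures, but they do not say how much more is needed. Triples might suffice, or nothing short of the entire team might. The question is harder for soft aggregation than for a two-option vote. Scores are unbounded, one member can overturn all the others, and each member affects every wrong answer at once.

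We answer it by giving the selector the complete joint law of the label and any $r$ model outputs. This contains every heterogeneity measure of order $r$. Our contributions are as follows.

❶ **A sufficient order.** For every additive aggregator we construct an index of order $\tilde O(\sqrt k\,L^{1/4})$ whose maximizer is a near-optimal team. The main tool is an approximation lemma for products of complex-valued functions, with exponentially small error.

❷ **A matching lower bound.** Below this order, up to logarithms, every selector loses more than $1/7$ in accuracy on some pool. The required order is nearly $k$ once $L$ reaches $k^2$.

❸ **The scope of the law.** We extend the upper bound to deliberation through broadcast totals. We also show that exact selection of a fixed team needs order $k$. In particular, pairwise profiles cannot select three-member teams without some restriction on the pool.

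## 2. Related Work

### 2.1. Ensemble Diversity and Team Selection

Kuncheva and Whitaker (2003) compared diversity measures and found their relation to ensemble accuracy to be weak. Second-order statistics do give upper bounds on majority-vote error (Lacasse et al., 2006; Masegosa et al., 2020). For LLMs, Turkmen et al. (2026) use a Gaussian copula, under which pairs determine the joint error law. Chen (2026) points out that in general pairs do not identify the probability that all models fail.

Two lines of work quantify what higher orders reveal. For the probability of a union of $k$ events, Linial and Nisan (1990) found a threshold at order $\sqrt k$. A recent preprint (arXiv:2612.23797) studies its adaptive version and the choice between two model pools. For repeated samples of one model, Lin et al. (2026) give minimax rates for estimating two-option majority accuracy from a few answers per question. These results center on correctness indicators and vote counts. We treat arbitrary score vectors and determine the dependence on the number of options.

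### 2.2. Low-Order Marginals and Polynomial Approximation

Indistinguishability by low-order marginals is dual to polynomial approximation (Bogdanov et al., 2016), and quantum query algorithms yield approximating polynomials (Beals et al., 2001). Combining the mean estimator of Kothari and O'Donnell (2023) with a search over wrong options would give order $\tilde O(\sqrt{kL})$ for our margin problem.

A fourth root is known for surjectivity and for functions of conjunctions (Sherstov, 2018; Bun et al., 2018, 2019). From this work we take the idea of expanding an outer polynomial and approximating each monomial very accurately. There each monomial is a conjunction. Here it is a product of dependent real-weighted thresholds, which is the difficulty that Lemma A.1 addresses. The cutoff in that lemma follows the idea of Sherstov's extension theorem.

Lower bounds for surjectivity stop at $k^{3/4}$. Sherstov (2022) obtains $k^{1-\delta}$ for Boolean formulas whose size is a polynomial depending on $\delta$. Our construction uses large output alphabets and follows $\sqrt k\,L^{1/4}$ all the way to $L=k^2$. It uses quadratically spaced interpolation nodes, as in Špalek (2008).

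## 3. Methodology

### 3.1. Preliminaries

A *pool* is a joint law of a correct answer $Y\in[L]$, with $L\ge2$, and model outputs $O_1,\dots,O_m$ on a random question. Typically $O_i$ is a choice distribution $p_i$ with positive entries. Outputs take finitely many values, and no bound depends on how many. A *team* is a set $S\subseteq[m]$ of size $k\ge2$. Logarithms are natural unless a base is shown, and $c,C$ denote positive absolute constants.

### 3.2. Profiling Signals

The *order-$r$ profile* $\Pi_r$ lists the laws of $(Y,(O_i)_{i\in T})$ for all $|T|\le r$. An *order-$r$ selector* is any possibly randomized map from $\Pi_r$ to a team $\hat S$. Quality-Only selection has order one, and C²-MAS has order two.

A function $F(o_1,\dots,o_k)$ has *order at most $r$* if it is a sum of functions that each depend on at most $r$ arguments. If $F(y,\cdot)$ has order at most $r$ for every $y$, then $\Pi_r$ determines $\mathbb E F(Y,O_S)$. We call this expectation an *order-$r$ index*.

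### 3.3. Aggregation

An *additive aggregator* converts each member's output into a score vector $s_i\in\mathbb R^L$ and predicts the option with the largest total. Ties count as errors. All four rules of Teng et al. (2026) are additive:

| Rule | Score $s_i(y)$ |
|---|---|
| Choice-Soft | $p_i(y)$ |
| Product of experts (PoE) | $\log p_i(y)$ |
| Dawid–Skene (DS) | $\log A_i(y,\hat y_i)$, plus $1/k$ of the log prior |
| Stacking | $(W_i^\top p_i)_y$, plus $1/k$ of the bias |

Here $A_i$ is a confusion matrix, $\hat y_i$ is the member's top choice, and $W_i$ is a weight matrix. Put $d_i(y)=s_i(Y)-s_i(y)$. The team's *standardized margin* is
$$z_S=\min_{y\ne Y}\frac{\sum_{i\in S}d_i(y)}{\sqrt{\sum_{i\in S}d_i(y)^2}},\qquad 0/0:=0 .$$
It lies in $[-\sqrt k,\sqrt k]$, and the team is correct exactly when $z_S>0$. In a two-option vote, $z_S\ge1$ means a lead of at least $\sqrt k$ votes.

### 3.4. Team Selection Benchmarks

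**Margin.** Let $\operatorname{Acc}(S)=\mathbb P(z_S>0)$ and $\operatorname{Acc}_\gamma(S)=\mathbb P(z_S\ge\gamma)$, where $0<\gamma\le1$. The *margin regret* of a selector is
$$\max_S\operatorname{Acc}_\gamma(S)-\mathbb E\operatorname{Acc}(\hat S).$$

**Dropout.** Suppose each member is independently absent with probability $\eta\in(0,1/2]$, in which case it contributes nothing. Let $\operatorname{Acc}^\eta(S)$ be the resulting accuracy. The *dropout regret*, which involves no margin, is
$$\max_S\operatorname{Acc}^\eta(S)-\mathbb E\operatorname{Acc}^\eta(\hat S).$$

## 4. Theoretical Results

We address three questions. Complete proofs are in Appendix A.

**RQ1 (Sufficiency).** Which order guarantees a near-optimal team?

**RQ2 (Necessity).** Can a better heterogeneity measure lower that order?

**RQ3 (Exact selection).** What happens with neither a margin nor dropout?

### 4.1. A Sufficient Order (RQ1)

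**Theorem 4.1 (An index for every additive aggregator).** *Let $\varepsilon\in(0,1)$ and $\gamma\in(0,1]$. For every team $S$ and additive aggregator there is an index $I(S)$ of order at most*
$$C_\varepsilon\,\gamma^{-1}\sqrt k\,L^{1/4}\log^2(2k)$$
*such that, in every pool,*
$$\operatorname{Acc}_\gamma(S)-\varepsilon/3\ \le\ I(S)\ \le\ \operatorname{Acc}(S)+\varepsilon/3 .$$
*Here $C_\varepsilon$ depends only on $\varepsilon$. Any team whose index is within $\varepsilon/3$ of the largest has margin regret at most $\varepsilon$.*

*Remark 1 (Learned aggregators).* The order does not depend on the pool size or on the range of the scores. Maximizing the index over both teams and parameters gives the same guarantee against the best such pair. The profile therefore suffices to choose the DS or Stacking parameters as well.

The next result also covers interaction. In a *$B$-bit tally protocol*, each present member submits in round $j$ an element of a fixed finite abelian group $G_j$, and the sum is broadcast. A submission may depend on the member's own output and on all earlier totals. The answer is any function of the totals, and $\sum_j\log_2|G_j|\le B$. In this setting a member's output records how it would respond to each history.

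We say that scores have *$b$ bits*, with $b\ge1$, if in a common unit they are integers of absolute value at most $2^b$.

**Theorem 4.2 (Accuracy under dropout).** *Let $\delta\in(0,1)$.*

*(a) For every $B$-bit tally protocol, $\operatorname{Acc}^\eta(S)$ is within $\delta$ of an index of order at most*
$$C\log(2k)\sqrt{\frac{k\,\big(B+\log(2k/\delta)\big)}{\eta}} .$$

*(b) For every additive aggregator with $b$-bit scores, the same holds with $B$ replaced by $\sqrt{L\log(2/\delta)}\,\log(2kLb)$.*

*In both cases, maximizing the index gives dropout regret at most $2\delta$.*

*Remark 2 (Source of the fourth root).* Broadcasting all $L$ totals would give order about $\sqrt{kL}$. A profile contains the label, however, so the index only has to check that $Y$ beats every rival. A polynomial of degree about $\sqrt L$ performs this check, and each of its monomials involves only that many totals.

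### 4.2. A Matching Lower Bound (RQ2)

**Theorem 4.3 (Lower orders fail).** *There are absolute constants $c,L_0$ with the following property. Take Choice-Soft or PoE, and either benchmark of Section 3.4. If*
$$1\le r\le \frac{c\,\min\{k,\sqrt k\,L^{1/4}\}}{\log(2k)},$$
*there are two pools of $2k$ models with the same order-$r$ profile, on one of which any given order-$r$ selector has regret greater than $1/7$.*

*If $L\ge L_0$, this remains true when the selected team may use any aggregator, chosen with full knowledge of the pool, while the benchmark team keeps the original rule.*

**Corollary 4.4 (The order of heterogeneity).** *Fix $\varepsilon\in(0,1/7]$ and $\gamma\in(0,1]$. For Choice-Soft and for PoE, the least order $r^*\ge1$ that guarantees margin regret at most $\varepsilon$ in every pool satisfies*
$$\frac{c\,\min\{k,\sqrt k\,L^{1/4}\}}{\log(2k)}\ \le\ r^*\ \le\ C_{\varepsilon,\gamma}\min\{k,\sqrt k\,L^{1/4}\}\log^2(2k).$$
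*The same bounds hold for dropout regret at any fixed $\eta$, for $b$-bit scores with $2\log_2(2k)\le b\le k^{O(1)}$.*

The corollary follows from Theorems 4.1–4.3 and the fact that order $k$ always suffices. For $L\ge L_0$, the margin statement also holds for the joint choice of a team and Stacking parameters, because Stacking contains Choice-Soft.

*Remark 3 (Mechanism).* In the hard pools, each model rules out some wrong options. The team succeeds when its members rule out all of them together. Low-order statistics cannot tell a complete cover from one with a small gap, so no measure of that order can separate the pools.

### 4.3. Exact Selection (RQ3)

**Proposition 4.5 (Order $k$ without margin or dropout).** *Let $L=2$, $k\ge2$ and $\varepsilon>0$, and take Choice-Soft or PoE. Every selector of order $k-1$ satisfies*
$$\max_S\operatorname{Acc}(S)-\mathbb E\operatorname{Acc}(\hat S)\ge\tfrac12-\varepsilon$$
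*on some pool of $2k$ models.*

*Remark 4 (Three-member teams).* For $k=3$, this applies to every pairwise selector on six candidates. A restriction such as the template model of Teng et al. (2026) is therefore needed for any guarantee of near-optimality. Pooling across tasks does not help, since the other tasks can be identical in the two hard pools.

## 5. Conclusion

Selecting a soft-aggregation team requires, and can be done with, joint statistics of about $\min\{k,\sqrt k\,L^{1/4}\}$ models. With a fixed set of options, profiles of order $r$ therefore support teams of nearly $r^2$ members. This advantage shrinks as options are added and disappears, up to logarithms, at about $k^2$ options. Where pairwise selection succeeds for large teams, it must rely on additional structure in the pool. Identifying that structure in real models is a natural next question.

## References

- R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. *JACM*, 2001.
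- A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
- H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.
- M. Bun, R. Kothari, J. Thaler. The polynomial method strikes back. *STOC*, 2018.
- M. Bun, R. Kothari, J. Thaler. Quantum algorithms and approximating polynomials for composed functions with shared inputs. *SODA*, 2019.
- J. Chen. When does combining language models help? arXiv:2606.27288, 2026.
- R. Kothari, R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*, 2023.
- L. Kuncheva, C. Whitaker. Measures of diversity in classifier ensembles and their relationship with the ensemble accuracy. *Machine Learning*, 2003.
- A. Lacasse, F. Laviolette, M. Marchand, P. Germain, N. Usunier. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. *NeurIPS*, 2006.
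- W. Lin, R. He, P. Liang, J. Chen. Estimating majority-vote accuracy and other threshold metrics from few answers: minimax rates. arXiv:2612.48663, 2026.
- N. Linial, N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.
- A. Masegosa, S. Lorenzen, C. Igel, Y. Seldin. Second order PAC-Bayesian bounds for the weighted majority vote. *NeurIPS*, 2020.
- T. Rivlin. *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.
- A. Sherstov. Algorithmic polynomials. *STOC*, 2018.
- A. Sherstov. The approximate degree of DNF and CNF formulas. *STOC*, 2022.
- R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.
- L. Teng, H. Liu, J. Guo, J. Zhang, Y. Liu, J. Liu, L. Song. Which models work well together? Measuring heterogeneity for LLM team selection. arXiv:2609.38274, 2026.
- Y. Turkmen, B. Buyukates, M. Bastopcu. Don't always pick the highest-performing model. arXiv:2602.08003, 2026.
- *A negative answer to Linial and Nisan's adaptive approximate inclusion-exclusion question and a sharp threshold for model pool selection.* arXiv:2612.23797, 2026.

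## A. Theoretical Analysis and Proofs

Write $\mathcal E_r(F)$ for the distance in supremum norm from $F$ to the complex-valued functions of order at most $r$. This is a seminorm on a finite-dimensional space, so it is subadditive over sums and integrals. The order of a product is at most the sum of the orders. When $F$ is real, we may take the real part of its approximant.

We use two published facts.

**Fact 1 (Buhrman et al., 1999).** For $\delta\in(0,1/2]$, there is a multilinear polynomial $Q=\sum_Tc_T\prod_{y\in T}X_y$ of degree $\ell=O(\sqrt{L\log(1/\delta)})$ that is within $\delta$ of $\prod_{y=1}^{L-1}X_y$ on $\{0,1\}^{L-1}$.

By multilinearity, the same error bound holds on $[0,1]^{L-1}$. Möbius inversion gives $|c_T|\le2^{|T|+1}$, and hence
$$\sum_T|c_T|\le2(2L)^\ell. \tag{1}$$

**Fact 2 (Markov brothers' inequalities; see Rivlin, 1990).** If $q(t)=\sum_{j\le r}a_jt^j$ satisfies $|q|\le1$ on $[0,1]$, then $|q'|\le2r^2$ on $[0,1]$ and $|a_j|\le(2r)^{2j}/(2j)!$.

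### A.1. Approximating Damped Products

**Lemma A.1.** *Let $\kappa\in(0,1]$ and $\delta\in(0,1)$. Suppose the complex functions $\zeta_i=\zeta_i(o_i)$ satisfy*
$$|\zeta_i|\le\exp\big(-\kappa|1-\zeta_i|^2\big). \tag{2}$$
*Then $\mathcal E_r\big(\prod_{i=1}^k\zeta_i\big)\le\delta$ for some $r\le C\log(2k)\sqrt{k\log(2k/\delta)/\kappa}$.*

*Proof.* *Step 1: separate the scales.* Put
$$v_i=\zeta_i-1,\qquad \Lambda=\log(8k/\delta),\qquad \tau_j=2^j\cdot16\sqrt{\Lambda/(\kappa k)} .$$
Assign $i$ to class $0$ if $|v_i|\le\tau_0$, and to class $j\ge1$ if $\tau_j/2<|v_i|\le\tau_j$. The class of $i$ depends only on $o_i$. Since $|v_i|\le2$, a class $j\ge1$ can be occupied only if $\tau_j<4$. Thus at most $h\le\log_2(2k)$ classes are needed.

Fix a class and write $\tau=\tau_j$. Let $n$ be its size, which is a function of order one. Let $\Phi$ be the product of $\zeta_i$ over the class, so that $|\Phi|\le1$. Expand
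$$\Phi=\prod_i\big(1+v_i\mathbf 1\{i\text{ is in the class}\}\big),$$
and let $H_J$ retain the terms with at most $J$ factors $v_i$. Then $H_J$ has order at most $\min\{J,k\}$. The terms with exactly $t$ factors have total modulus at most $(n\tau)^t/t!\le(en\tau/t)^t$. Therefore
$$|\Phi-H_J|\le e^{-J}\qquad\text{whenever }e^2n\tau\le J. \tag{3}$$

We will approximate each $\Phi$ within $2e^{-\Lambda}$ at order $O(\sqrt{k\Lambda/\kappa})$. For class $0$, apply (3) with $J=\lceil\max\{e^2k\tau_0,\Lambda\}\rceil$, and note that $\min\{\Lambda,k\}\le\sqrt{k\Lambda}$.

*Step 2: construct a cutoff.* For a class $j\ge1$, put $n_0=4\Lambda/(\kappa\tau^2)$, which is at most $k/256$. By (2),
$$|\Phi|\le e^{-\kappa\tau^2n/4}\le e^{-\Lambda}\qquad\text{for }n\ge n_0. \tag{4}$$
Let $u=\lfloor\sqrt{k/(4n_0)}\rfloor$, so that $k/(16n_0)\le u^2\le k/(4n_0)$. Define the Fejér polynomial $p$, of degree $u-1$, by
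$$p(\sin^2\varphi)=\Big(\frac{\sin u\varphi}{u\sin\varphi}\Big)^2=1-\frac2{u^2}\sum_{a,a'=1}^{u}\sin^2\big((a-a')\varphi\big).$$
The first form gives $0\le p(x)\le\min\{1,1/(u^2x)\}$ on $[0,1]$. The second, with $|\sin a\varphi|\le|a||\sin\varphi|$, gives $1-p(x)\le u^2x/3$.

Set
$$n_1=64e^2n_0,\qquad J=\lceil e^2n_1\tau\rceil,\qquad \chi=\mathbb P\big(\operatorname{Bin}(2J,p(n/k))\ge J\big).$$
Since $\tau<4$, we have $J\ge\Lambda$. The function $\chi$ lies in $[0,1]$ and has order at most $2J(u-1)$. Union bounds give $\chi\le(4p)^J$ and $1-\chi\le(4(1-p))^J$. Hence
$$1-\chi\le3^{-J}\ \ \text{for }n\le n_0,\qquad \chi\le e^{-2J}(n_1/n)^J\ \ \text{for }n>0. \tag{5}$$

*Step 3: bound the error of $\chi H_J$.* If $n\le n_1$, then (3)–(5) give
$$|\Phi-\chi H_J|\le(1-\chi)|\Phi|+\chi|\Phi-H_J|\le2e^{-\Lambda}.$$
If $n>n_1$, then
$$|H_J|\le\sum_{t\le J}\frac{(n\tau)^t}{t!}\le(n/n_1)^Je^{n_1\tau}\le(n/n_1)^Je^J.$$
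Thus $|\chi H_J|\le e^{-J}$ by (5), and (4) again bounds the error by $2e^{-\Lambda}$. The order of $\chi H_J$ is at most
$$2Ju=O\big(\tau\sqrt{kn_0}\big)=O\big(\sqrt{k\Lambda/\kappa}\big).$$

Finally, multiply the approximants of the $h$ classes. Their orders add, and the error is at most $(1+2e^{-\Lambda})^h-1\le4he^{-\Lambda}\le\delta$. ∎

### A.2. Accuracy under Dropout

*Proof of Theorem 4.2.* Fix the label $Y$. It suffices to approximate the probability of a correct answer, taken over the dropout, uniformly in the outputs.

If $|w_i(o_i)|=1$, then
$$\mathbb E\prod_{i\text{ present}}w_i=\prod_i\zeta_i,\qquad \zeta_i=\eta+(1-\eta)w_i. \tag{6}$$
Moreover,
$$|\zeta_i|^2=1-\eta(1-\eta)|1-w_i|^2\le1-\eta|1-\zeta_i|^2 .$$
So (2) holds with $\kappa=\eta/2$.

(a) Fix a sequence $a=(a_j)$ of totals. Let $M_{ij}(o_i)$ be the submission of member $i$ in round $j$ after the history $a_1,\dots,a_{j-1}$. The sequence $a$ occurs exactly when $\sum_{i\text{ present}}M_{ij}=a_j$ for every $j$.

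By orthogonality of the characters of $\prod_jG_j$, the indicator of this event is an average of products $\prod_{i\text{ present}}w_i(o_i)$, each multiplied by a constant of modulus one. At most $2^B$ sequences lead to the answer $Y$. The success probability is therefore a combination of products (6) whose coefficients have total modulus at most $2^B$. Apply Lemma A.1 with error $2^{-B}\delta$.

(b) Let $X_y$ indicate that $\sum_{i\text{ present}}d_i(y)>0$. The possible values of this sum are distinct modulo $N=k2^{b+2}+1$. Hence $X_y$ is the indicator of an interval in $\mathbb Z_N$, evaluated at the sum.

The Fourier coefficient of an interval at frequency $j$, for $0<|j|\le N/2$, has modulus at most $1/(2|j|)$. All its coefficients together thus have modulus at most $2+\log N$. Consequently $\mathbb E\prod_{y\in T}X_y$ is a combination of products (6) with total coefficient modulus at most $(2+\log N)^{|T|}$.

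The team is correct exactly when $\prod_{y\ne Y}X_y=1$. Replace this product by the polynomial of Fact 1 with error $\delta/2$. By (1), it remains to apply Lemma A.1 with error
$$\tfrac{\delta}{4}\big(2L(2+\log N)\big)^{-\ell},\qquad \ell=O\big(\sqrt{L\log(2/\delta)}\big).$$
This gives the stated order. ∎

### A.3. A Scale-Free Index

*Proof of Theorem 4.1.* If $L>k^2$ or $\gamma<k^{-1/2}$, the claimed order is at least $k$, and $I=\operatorname{Acc}$ works. Assume otherwise. Fix $Y$, number the members $1,\dots,k$, and put $\delta=\varepsilon/9$.

*Step 1: normalize and smooth.* For each $y\ne Y$, call the first member maximizing $|d_i(y)|$ the *anchor* $a_y$. Put $x_i(y)=d_i(y)/|d_{a_y}(y)|$, or $0$ if the denominator vanishes. Define
$$U_y=\sum_ix_i(y),\qquad V_y=\sum_ix_i(y)^2\in\{0\}\cup[1,k].$$
Then $z_S=\min_yU_y/\sqrt{V_y}$.

Let $g_i,g_i'$ be independent standard Gaussians, shared by all options. With $\sigma^2=\gamma^2/(128\log(4L/\delta))$, set
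$$\tilde U_y=\sum_i(1+\sigma g_i)x_i(y),\qquad \tilde V_y=\sum_i(1+\sigma g_i')x_i(y)^2 .$$
Their variances are $\sigma^2V_y$ and at most $\sigma^2V_y^2$. Gaussian tail bounds show that, with probability at least $1-\delta$,
$$|\tilde U_y-U_y|\le\tfrac\gamma8\sqrt{V_y}\quad\text{and}\quad|\tilde V_y-V_y|\le\tfrac18V_y\qquad\text{for all }y\neq Y. \tag{7}$$

Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$f(u,v)=\phi(4v-1)\,\phi(3-v/k)\,\phi(3-u/k)\,\phi\Big(\frac{4u}{\gamma\sqrt v}-1\Big),$$
with $f=0$ for $v\le1/4$. Put $X_y=f(\tilde U_y,\tilde V_y)$. On the event (7), the following hold.

- If $V_y\ge1$ and $U_y\ge\gamma\sqrt{V_y}$, then $\frac12\le\tilde V_y\le2k$ and $\frac\gamma2\sqrt{\tilde V_y}\le\tilde U_y\le2k$. So $X_y=1$.
- If $U_y\le0$, then either $\tilde V_y=0$ or $\tilde U_y\le\frac\gamma4\sqrt{\tilde V_y}$. So $X_y=0$.

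Hence $G=\mathbb E_{g,g'}\prod_{y\ne Y}X_y$ satisfies
$$\mathbf 1\{z_S\ge\gamma\}-\delta\le G\le\mathbf 1\{z_S>0\}+\delta. \tag{8}$$
By Fact 1, $G$ is within $\delta$ of $\sum_{|T|\le\ell}c_TG_T$, where $G_T=\mathbb E_{g,g'}\prod_{y\in T}X_y$.

*Step 2: express each monomial through damped products.* The function $f$ is supported in $[0,3k]^2$, and its derivatives of order at most four are bounded by $(2k)^C$. Integration by parts then gives
$$f(u,v)=\int\hat f(\xi,\omega)e^{\mathrm i(\xi u+\omega v)}\,d\xi\,d\omega,\qquad 1\le W:=\|\hat f\|_1\le(2k)^{C'},$$
for an absolute constant $C'$. Taking the Gaussian expectation,
$$G_T=\int\prod_{y\in T}\hat f(\xi_y,\omega_y)\prod_{i=1}^k e^{\mathrm i(\theta_i+\theta_i')-\alpha_i}\,d\xi\,d\omega, \tag{9}$$
where
$$\theta_i=\sum_{y\in T}\xi_yx_i(y),\qquad \theta_i'=\sum_{y\in T}\omega_yx_i(y)^2,\qquad \alpha_i=\tfrac{\sigma^2}{2}\big(\theta_i^2+\theta_i'^2\big).$$
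The factor $\zeta_i=e^{\mathrm i(\theta_i+\theta_i')-\alpha_i}$ satisfies
$$|1-\zeta_i|^2\le2(\theta_i+\theta_i')^2+2(1-e^{-\alpha_i})^2\le\frac{8\alpha_i}{\sigma^2}+2\alpha_i\le\frac{10\alpha_i}{\sigma^2}.$$
Thus (2) holds with $\kappa=\sigma^2/10$.

*Step 3: account for the anchors.* The factor $\zeta_i$ still depends on the anchors' outputs. Fix a proposed anchor vector $a\in[k]^T$ and proposed values $\bar o$ for the outputs of these members. Compute the denominators from $\bar o$. Each $\zeta_i$ then depends on $o_i$ alone.

Given $o_a=\bar o$, the vector $a$ is the true anchor vector exactly when, for every $i$ and $y\in T$, we have $|d_i(y)|\le|d_{a_y}(y)|$, strictly if $i<a_y$. For each $i$, this is a condition on $o_i$ alone. Replace $\zeta_i$ by $0$ where it fails, which preserves (2). Call the resulting integral (9) $G_{T,a,\bar o}$. Then
$$G_T=\sum_{a\in[k]^T}\sum_{\bar o}\mathbf 1\{o_a=\bar o\}\,G_{T,a,\bar o}.$$

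Let $r$ be the order that Lemma A.1 gives for error $\delta'$. Then $\mathcal E_r(G_{T,a,\bar o})\le W^\ell\delta'$. Each indicator has order at most $\ell$, and for each $a$ only one $\bar o$ contributes at any input. Therefore
$$\mathcal E_{r+\ell}(G_T)\le(kW)^\ell\delta'.$$

Choose $\delta'=\frac\delta2(2LkW)^{-\ell}$. By (1), there is a function $F$ of order at most $r+\ell$ with $|F-G|\le2\delta$. By (8), the index $I(S)=\mathbb EF(Y,O_S)$ satisfies the required inequalities.

It remains to bound the order. Since $L\le k^2$,
$$\log(2k/\delta')=O_\varepsilon\big(\sqrt L\log(2k)\big),\qquad 1/\kappa=O_\varepsilon\big(\gamma^{-2}\log(2k)\big),\qquad \ell=O_\varepsilon\big(\sqrt k\,L^{1/4}\big).$$
Substituting these into Lemma A.1 gives the stated order. ∎

### A.4. Hiding a Gap in a Cover

Let $\mathcal X$ be the set of $n$-tuples $x=(x_1,\dots,x_n)$ of pairwise disjoint subsets of $[M]$. We call these subsets *rows*.

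Define a law $P_s$ on $\mathcal X$ in two stages. First choose the row sizes uniformly among nonnegative integer vectors with sum $M-s$. Then choose disjoint sets of those sizes uniformly. Under $P_s$, exactly $s$ elements are uncovered.

**Lemma A.2.** *For every $\rho\in(0,1)$ there is an integer $A\ge1/\rho$ with the following property. If $n\ge2$ and $M=An^2$, then every $F:\mathcal X\to\mathbb R$ of order at most $n/2$ satisfies*
$$|\mathbb E_{P_0}F-\mathbb E_{P_1}F|\le\tfrac\rho4\|F\|_\infty .$$

*Proof.* *Step 1: correct $P_0-P_1$ slightly.* Fix an integer $a\ge112/\rho$, and let $A>36ea$. Consider the $n+1$ nodes $0$, $1$ and $aj^2$ for $1\le j\le n-1$. On these nodes, let $\psi(s)$ be proportional to $1/\prod_{s'\ne s}(s-s')$, with $\psi(0)=1$. These are divided-difference weights, so they annihilate every polynomial of degree at most $n-1$. Direct calculation gives
$$|\psi(aj^2)|=\frac1{aj^2-1}\cdot\frac{2\,((n-1)!)^2}{(n-1-j)!\,(n-1+j)!}\le\frac4{aj^2}.$$
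These weights have total modulus at most $7/a$. Since $\sum_s\psi(s)=0$, we also have $\sum_s|\psi(s)|\le3$.

The number of size vectors with sum $M-s$ is $Z(s)=\binom{M-s+n-1}{n-1}$. This is a polynomial of degree $n-1$ that decreases on $[0,M]$. Put
$$\mu(s)=\psi(s)Z(s)/Z(0),\qquad \nu=\sum_s\mu(s)P_s .$$
Then $\mu(0)=1$, $\sum_s\mu(s)=0$ and $|\mu|\le|\psi|$. It follows that $|\mu(1)+1|\le7/a$, and so
$$\|\nu-(P_0-P_1)\|_1\le14/a\le\rho/8. \tag{10}$$

*Step 2: bound the marginals of $\nu$.* The empty marginal is zero. Let $R$ be a set of $v$ rows, with $1\le v\le n/2$. Given their sizes, these rows have the same law under every $P_s$, so it suffices to consider the sizes.

Under $\nu$, a size vector on $R$ with total $u$ has mass
$$\frac1{Z(0)}\sum_s\psi(s)\binom{M-s-u+n-v-1}{n-v-1}\mathbf 1\{s\le M-u\}.$$
If $u\le M-an^2$, every indicator equals one. The binomial coefficient is then a polynomial in $s$ of degree less than $n$, so the mass is zero.

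If $u>M-an^2$, the other $n-v$ sizes sum to less than $an^2$. For each $s$, there are at most $\binom{an^2+n-v}{n-v}\binom{M+v-1}{v-1}$ full size vectors of this kind. Also,
$$\binom{an^2+n-v}{n-v}\le(4ean)^{n-v},\qquad \frac1{Z(0)}\binom{M+v-1}{v-1}=\prod_{j=v}^{n-1}\frac j{M+j}\le\Big(\frac nM\Big)^{n-v}.$$
The marginal $\nu_R$ therefore satisfies
$$\|\nu_R\|_1\le3(4ea/A)^{n/2}. \tag{11}$$

*Step 3: expand $F$.* Let $x^{R}$ denote $x$ with the rows outside $R$ emptied. Define
$$F_R(x)=\sum_{R'\subseteq R}(-1)^{|R\setminus R'|}F(x^{R'}).$$
Then $F=\sum_RF_R$, each $F_R$ depends only on the rows in $R$, and $\|F_R\|_\infty\le2^{|R|}\|F\|_\infty$. If $|R|>n/2$, every term in a low-order representation of $F$ ignores some row of $R$, so $F_R=0$. By (11),
$$\Big|\int F\,d\nu\Big|\le3^n\cdot3(4ea/A)^{n/2}\|F\|_\infty=3(36ea/A)^{n/2}\|F\|_\infty .$$
For large $A$, the last factor multiplying $\|F\|_\infty$ is at most $\rho/8$ for all $n\ge2$. Combining this with (10) proves the lemma. ∎

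The next standard duality argument turns approximate agreement into exact agreement.

**Lemma A.3.** *Let $\mathcal V$ be a finite-dimensional space of continuous real functions on a compact metric space, containing the constants. Suppose probability measures $\alpha,\alpha'$ satisfy $|\int q\,d\alpha-\int q\,d\alpha'|\le\rho\|q\|_\infty$ for all $q\in\mathcal V$. Then there are probability measures $\pi\ge(1-\rho)\alpha$ and $\pi'\ge(1-\rho)\alpha'$ that agree on $\mathcal V$.*

*Proof.* By the Hahn–Banach and Riesz theorems, some signed measure $\lambda$ of norm at most $\rho$ agrees with $\alpha-\alpha'$ on $\mathcal V$. It has total mass zero, so its positive and negative parts have the same mass $\beta\le\rho/2$. Take $\pi=(\alpha+\lambda_-)/(1+\beta)$ and $\pi'=(\alpha'+\lambda_+)/(1+\beta)$. ∎

Given $(x,t)\in\mathcal X\times[0,1]$, a *report* is blank with probability $1-t$. Otherwise it is $(j,x_j)$ for a uniformly random $j\in[n]$.

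**Lemma A.4.** *Take $\rho,A,M$ as in Lemma A.2. Suppose $2^{3-n}\le\rho$, $t_0\in(0,1]$ and $r\sqrt{t_0}\le n/(4e)$. Then there are priors on $\mathcal X\times[0,1]$,*
$$\pi_{\rm good}\ge(1-\rho)\,P_0\otimes\delta_{t_0},\qquad \pi_{\rm bad}\ge(1-\rho)\,P_1\otimes\delta_{t_0},$$
*under which $r$ conditionally independent reports have the same law.*

*Proof.* Let $\mathcal V$ consist of all $q(x,t)$ that are conditional expectations of a function of $r$ reports. The law of one report is the point mass at blank, plus $t$ times an average of signed measures that each depend on one row. Hence
$$q(x,t)=\sum_{j\le r}a_j(x)t^j,$$
where $a_j$ has order at most $j$.

Suppose $\|q\|_\infty\le1$. For $j>n/2$, Fact 2 gives
$$|a_j(x)|\,t_0^j\le\big(er\sqrt{t_0}/j\big)^{2j}\le4^{-j}.$$
Thus $F=\sum_{j\le n/2}a_jt_0^j$ is within $2^{1-n}$ of $q(\cdot,t_0)$. It has order at most $n/2$ and norm at most $2$. By Lemma A.2,
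$$|\mathbb E_{P_0}q(x,t_0)-\mathbb E_{P_1}q(x,t_0)|\le\rho/2+2^{2-n}\le\rho .$$
Now apply Lemma A.3. ∎

### A.5. From Hidden Gaps to Selection Regret

We specify pools through their scores. PoE realizes given scores by $p_i=\operatorname{softmax}(s_i)$. Choice-Soft realizes them by adding a small common multiple of the centered scores to the uniform distribution. Both constructions preserve every $d_i(y)$ up to a common positive factor.

*Proof of Theorem 4.3.* Fix $\rho=1/200$. For the margin benchmark, put $\eta=0$ below; it suffices to treat $\gamma=1$. Since $r\ge1$, taking $c$ small ensures that $k$ exceeds any prescribed constant.

Each pool has two blocks $\mathcal A$ and $\mathcal B$ of $k$ models. We call the two pools *good* and *bad*. Their profiles will agree, so the selected team has the same law in both.

**Case 1: $L\ge L_0$.** Let $A$ be given by Lemma A.2, and set
$$n=\Big\lfloor\min\Big\{\sqrt{\tfrac{L-1}{200A}},\ \tfrac k{3\log k}\Big\}\Big\rfloor,\qquad M=An^2,\qquad t_0=\frac{3n\log n}{2(1-\eta)k}\le1 .$$
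Choose $L_0$ and $c$ so that $n^{-1/5}\le\rho$. Lemma A.4 applies whenever
$$r\le\frac1{4e}\sqrt{\frac{kn}{3\log k}},$$
and this includes the range in the theorem for small $c$.

*The pools.* Associate $200$ distinct wrong options with each element of $[M]$. A model that receives the report $(j,x_j)$ eliminates the options associated with $x_j$. All models also eliminate the wrong options that are associated with no element. A model gives score $-1$ to the options it eliminates and $0$ to the rest.

There are two types of question.

- Type 1 has probability $2/3$. Draw $(x,t)$ from $\pi_{\rm good}$ or $\pi_{\rm bad}$, according to the pool. Models in $\mathcal A$ receive conditionally independent reports, and models in $\mathcal B$ receive blanks.
- Type 2 has probability $1/3$. In both pools, draw $(x,t)$ from $P_0\otimes\delta_{t_0}$. Models in $\mathcal B$ receive conditionally independent reports, and models in $\mathcal A$ receive blanks.

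Finally, relabel all $L$ options, including the correct one, by an independent uniform permutation. By Lemma A.4, the pools have the same order-$r$ profile.

*Survivors.* An option *survives* if no present team member eliminates it. Exchanging the correct option with another survivor leaves the present members' outputs unchanged. Given those outputs, $Y$ is therefore uniform on the survivors. If their reports leave some element of $[M]$ uncovered, every aggregator succeeds with conditional probability at most $1/201<\rho$.

If every element is covered, each wrong option has $d_i(y)\in\{0,1\}$, with at least one value equal to $1$. The additive rule is then correct, with standardized margin at least $1$.

*Collecting the rows.* At $t=t_0$, a model of the informed block is present and reports a given row with probability $p=3\log n/(2k)\le1/n$. The whole block misses some row with probability at most $ne^{-kp}=n^{-1/2}\le\rho$.

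A set of at most $k/2$ of its models misses a given row with probability at least $(1-p)^{k/2}\ge n^{-4/5}$. The events of missing different rows are pairwise negatively correlated, because $1-2p\le(1-p)^2$. By Chebyshev's inequality, such a set collects all rows with probability at most $n^{-1/5}\le\rho$.

Under $P_0$, some row is empty with probability at most $n(n-1)/(M+n-1)\le1/A\le\rho$. Hence, under $P_0\otimes\delta_{t_0}$, a team with at most $k/2$ models of the informed block has accuracy at most $3\rho$ with any aggregator.

*Regret.* Block $\mathcal A$ has benchmark value at least $\frac23(1-2\rho)$ in the good pool. Block $\mathcal B$ has benchmark value at least $\frac13(1-\rho)$ in the bad pool. The two optimal values thus sum to at least $1-2\rho$.

In the bad pool, every team has accuracy at most $2\rho$ on type 1, since $P_1$ leaves an element uncovered. Every team also falls into at least one row of the following table of upper bounds on accuracy.

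| Team | Good pool | Bad pool |
|---|---|---|
| At most $k/2$ models from $\mathcal A$ | $\frac23\cdot4\rho+\frac13$ | $\frac23\cdot2\rho+\frac13$ |
| At most $k/2$ models from $\mathcal B$ | $\frac23+\frac13\cdot3\rho$ | $\frac23\cdot2\rho+\frac13\cdot3\rho$ |

Each row sums to at most $\frac23+4\rho$, even with a different aggregator in each pool. The two regrets therefore sum to at least $\frac13-6\rho$. One of them is at least $\frac16-3\rho>\frac17$.

**Case 2: $L<L_0$.** Choose an absolute constant $K$ such that $\operatorname{Bin}(k,K/(2k))\ge2$ with probability at least $1-\rho$ for all $k\ge K$. Put $t_0=K/k$. For small $c$, we have $2r^2t_0\le\rho$.

By Fact 2 and Lemma A.3, there are two priors on $t\in[0,1]$ with the same first $r$ moments. The good prior has mass at least $1-\rho$ at $t_0$, and the bad prior has mass at least $1-\rho$ at $0$.

Let $Y$ be uniform, and give every wrong option score $0$. Given $t$, each model in $\mathcal A$ independently gives $Y$ the score $2k$ with probability $t$, and the score $-1$ otherwise. All models in $\mathcal B$ give $Y$ the same score $\pm4k^2$, with an independent fair sign. The two order-$r$ profiles agree.

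If $N\ge2$ present members of the team $\mathcal A$ give the score $2k$, its standardized margin is at least $(N-\frac12)/\sqrt{N+\frac14}\ge1$. So $\mathcal A$ has benchmark value at least $1-2\rho$ in the good pool. The team $\mathcal B$ has value $\frac12(1-\eta^k)\ge\frac12-\rho$ in the bad pool.

Now take any team, and condition on which members are present. If a model of $\mathcal B$ is present, the fair sign decides the outcome in both pools. If none is present, the accuracy in the bad pool is at most $\rho$. The team's two accuracies thus sum to at most $1+\rho$. One of the regrets is therefore at least $\frac14-2\rho>\frac17$.

In both cases, the scores are integers of absolute value at most $4k^2$, as Corollary 4.4 requires. ∎

### A.6. Exact Selection

*Proof of Proposition 4.5.* Let $g_1,\dots,g_k$ be independent and uniform on $\{-M,\dots,M\}$. Put $x_i=g_i-g_{i+1}$, with $g_{k+1}=g_1$. The vector $x$ has a symmetric law and coordinate sum zero. Let $\nu_\pm$ be the law of $x\pm e_1$, and put $\nu=\nu_+-\nu_-$.

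Let $D_i$ act on measures by setting coordinate $i$ to zero. Clearly $D_1\nu=0$. For $i>1$, subtracting $2$ from $g_2,\dots,g_i$ changes $x$ to $x+2e_1-2e_i$. It changes the law of $g$ by at most $2k/M$ in $\ell_1$. Hence $\|D_i\nu\|_1\le2k/M$ for every $i$.

The operators $D_i$ are commuting idempotent contractions. Therefore $\nu'=\prod_i(\mathrm{Id}-D_i)\nu$ satisfies
$$D_i\nu'=0\ \text{ for all }i,\qquad \|\nu'-\nu\|_1\le2^{k+1}k/M .$$
The measure $\nu'$ is also odd under $x\mapsto-x$.

Let $P_+$ and $P_-$ be its normalized positive and negative parts. They are reflections of each other and have the same $(k-1)$-coordinate marginals. For large $M$, the coordinate sum is positive with $P_+$-probability at least $1-\varepsilon$.

Take two independent blocks of $k$ models, with score differences $d_i$ independent of $Y$. Give the blocks the laws $(P_+,P_-)$ in the first pool and $(P_-,P_+)$ in the second. The profiles of order $k-1$ agree, and each pool contains a team with accuracy at least $1-\varepsilon$.

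The pools are reflections of each other, so the two accuracies of any team sum to at most $1$. The selector thus loses at least $\frac12-\varepsilon$ in one of them. ∎

## B. Limitations

The upper and lower bounds differ by a factor of $O(\log^3k)$, and the constants, including $L_0$, are large. Corollary 4.4 is a scaling law. For very small teams, Proposition 4.5 is the relevant statement.

The results describe what a profile determines. We do not claim that the index is cheap to maximize, or that it can be estimated from few questions when each question is sent to only $r$ models. The lower bounds hold even with unlimited data.

The matching bounds cover Choice-Soft, PoE and, for $L\ge L_0$, Stacking. For DS, hard voting and tally protocols, we claim only the upper bounds.
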